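# THE SAMPLE COMPLEXITY OF QUANTITIES OF INTEREST FOR AFFINE PARAMETRIC DIFFUSION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-square reconstruction of a linear quantity of interest of a diffusion equation with infinitely many uniformly distributed affine parameters from $n$ point values of accuracy $\epsilon$. Apart from a normalization, the only a priori information is the admissibility condition $\sum_j\rho_j|\phi_j|\le\theta a_0$, where $\theta<1$, $\inf_j\rho_j>1$ and $\rho_j\asymp j^s$. The known convergence exponent under this condition is $s$. We show that, for all $s,\eta>0$, independent random samples yield an expected error of order $n^\eta(n^{-s-1/4}+\epsilon)$. For $s\ge1/4$, a convex regularization method achieves this bound for all admissible problems simultaneously. In space dimension $d\ge3$, and with no bound imposed on the contrast of $a_0$, the exponent $s+1/4$ is optimal. This holds for deterministic methods with exact data and for randomized methods with data of algebraic accuracy. On the same class, neither a fixed kernel nor best $n$-term Legendre approximation gives an exponent larger than $s$.

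## 1. Introduction

Surrogates for parametric partial differential equations are commonly built from runs of an existing solver. Each run is expensive and inexact, so one wants to know how many runs are needed and how accurate they must be. We address this question for the following model problem.

Let $\mathcal D\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\mu$ be the uniform probability measure on $U=[-1,1]^{\mathbb N}$. For $y\in U$, let $u(y)\in\mathbb V:=H_0^1(\mathcal D)$ solve

$$-\operatorname{div}(a(y)\nabla u(y))=G,\qquad a(y)=a_0+\sum_{j\ge1}y_j\phi_j, \tag{1.1}$$

where $a_0,\phi_j\in L^\infty(\mathcal D)$ and $\operatorname{ess\,inf}a_0>0$. We fix $s>0$, $\theta\in(0,1)$ and a sequence $\rho$ with $\inf_j\rho_j>1$ and $\rho_j\asymp j^s$, and we assume

$$\sum_{j\ge1}\rho_j|\phi_j|\le\theta a_0\quad\text{a.e. in }\mathcal D. \tag{1.2}$$

This is the $\delta$-admissibility condition of [9], in the relative form used in [5]. We equip $\mathbb V$ with the norm $\|v\|_{\mathbb V}^2=\int a_0|\nabla v|^2$. The quantity of interest is $Q(y)=q(u(y))$ with $q\in\mathbb V^\star$. We denote by $\mathcal Q$ the set of all such functions, as $a_0$ and $\phi_j$ range over the coefficients satisfying (1.2) and $G,q$ range over the unit ball of $\mathbb V^\star$.

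A reconstruction method knows the class $\mathcal Q$, but not the individual problem. It selects points $y^{(1)},\dots,y^{(n)}\in U$, possibly adaptively and at random, and receives numbers $Q_i$ with $|Q_i-Q(y^{(i)})|\le\epsilon$. Let $e(n,\epsilon)$ be the smallest expected $L^2(U,\mu)$ error that such a method can guarantee for all $Q\in\mathcal Q$ and all such data.

Griebel and Rieger [11] treated this setting with finitely many parameters. From the admissible sequence they built a Hilbert space containing $Q$, whose reproducing kernel is a product of Szegö kernels. A sampling inequality then couples the solver accuracy to the fill distance of the points. See [4] for a recent continuation.

For infinitely many parameters, Bachmayr, Cohen and Migliorati [5] showed that (1.2) gives polynomial approximations of $u$ at every rate below $s$. For $s>1/2$, Bartel and Dũng [6] attain these rates from point values. The same rates follow for $Q$, and we know of no better published bound under (1.2) alone. Under the stronger condition $\sum_j\rho_j\|\phi_j\|_{L^\infty}<\infty$, which does not exploit localized supports, every rate below $s+1/2$ is available. The matching lower bounds in [2, 12] concern classes of holomorphic functions, not the outputs of an equation.

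We will show that the exponent belonging to (1.2) is

$$\gamma:=s+\tfrac14 .$$

For every $d$ and all $s,\eta>0$, we prove (Theorem 5.1)

$$e(n,\epsilon)\le Cn^\eta\,(n^{-\gamma}+\epsilon). \tag{1.3}$$

For $d\ge3$ and $0<\epsilon\le1$, we prove (Theorem 6.4)

$$e(n,\epsilon)\ge c\left((n\log(2/\epsilon))^{-\gamma}+\epsilon\right). \tag{1.4}$$

Deterministic methods cannot improve on $n^{-\gamma}$ even with exact data. Thus, up to arbitrarily small powers, the optimal coupling of solver accuracy and sample number is $\epsilon\sim n^{-\gamma}$. For $s\ge1/4$, the bound (1.3) is attained by a convex program of size polynomial in $n$, with one point set for the whole class (Theorem 5.2).

The additional quarter is out of reach of the usual approaches (Theorem 6.5). The exponent is at most $s$ for any method with values in a prescribed $n$-dimensional space, such as a span of kernel translates. It is at most $s$ for methods that use only holomorphy on the polydisc with radii $\rho_j$. For $d\ge3$, it is also at most $s$ for best $n$-term Legendre approximation with all coefficients known.

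The gain has a simple source. Each homogeneous part of $Q$ pairs a primal with a dual solution, so its coefficient matrices have small nuclear norm. A low-rank model of rank $\varrho$ then has error $\varrho^{-1/2}$ and about $\varrho^2$ parameters, which produces the exponent $1/4$.

Several ingredients are borrowed. Primal-dual pairings are classical in output error analysis [18]. Resolvent formulas like (3.1) are realizations in the sense of Agler [3], and it has been known since [21] that such structure is more restrictive than bounded holomorphy. Our sampling inequality uses Mendelson's small-ball method [16], which was applied to nuclear norms in [14]. Tensor approximation under Schatten norm bounds goes back to [17, 19]. Lemma 4.1 is in the spirit of decoupling [10], and the functions of Lemma 6.3 are modeled on the forrelation forms of [1].

The upper bounds are independent of the contrast $\operatorname{ess\,sup}a_0/\operatorname{ess\,inf}a_0$. The examples behind (1.4) are uniformly elliptic, but their contrast grows with $n$. We do not claim that $\gamma$ is optimal for subclasses with bounded contrast or smooth coefficients.

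Section 2 introduces a norm on products of polynomial spaces and proves a sampling inequality for it. Section 3 bounds this norm for quantities of interest. Section 4 establishes their low-rank structure. The reconstruction methods are analyzed in Section 5, and the lower bounds follow in Section 6.

## 2. Products of polynomial spaces

We write $\|\cdot\|_p$ for the norm of $L^p(U,\mu)$ and put $\|f\|_Y:=\frac1n\sum_i|f(y^{(i)})|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Constants may depend on $\rho$, $\theta$ and auxiliary parameters such as $\eta$ and $\delta$. They never depend on $n$, $\epsilon$ or the individual problem.

Let $r:=\inf_j\rho_j$ and $\ell_j:=\lfloor\log_r\rho_j\rfloor\ge1$, so that $\rho_j/r<r^{\ell_j}\le\rho_j$. For finitely supported multi-indices $\nu$ and $t\ge0$, set

$$\ell(\nu):=\sum_j\ell_j\nu_j,\qquad \Lambda_t:=\{\nu:\ell(\nu)\le t\},\qquad \mathcal P_t:=\operatorname{span}\{y^\nu:\nu\in\Lambda_t\}.$$

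The normalized Legendre polynomials $L_\nu$, $\nu\in\Lambda_t$, form an orthonormal basis of $\mathcal P_t$. We collect them in a column vector $\boldsymbol L_t$. Then

$$|\boldsymbol L_t(y)|^2\le K_t:=\sum_{\nu\in\Lambda_t}\prod_j(2\nu_j+1).$$

**LEMMA 2.1.** *For every $\eta>0$ there is a $C$ such that, for all $t\ge0$ and $f\in\mathcal P_t$,*

$$\#\Lambda_t\le K_t\le Cr^{(1/s+\eta)t},\qquad \|f\|_2\le Cr^{\eta t}\|f\|_1 .$$

*Proof.* With $\tau=1/s+\eta$ we have $K_t\le r^{\tau t}\prod_j\sum_{k\ge0}(2k+1)r^{-\tau\ell_jk}$. The product converges because $\tau s>1$.

For $0<\lambda<1$, let $S_\lambda$ multiply the $k$-th univariate Legendre coefficient by $\lambda^k$. Write $S_\lambda f=c_0+h$ with $h$ of mean zero. Then $\|h\|_\infty\le b(\lambda)\|f-c_0\|_2$, where $b(\lambda)^2=\sum_{k\ge1}(2k+1)\lambda^{2k}$. Expanding the fourth power gives

$$\|c_0+h\|_4^4\le c_0^4+8c_0^2\|h\|_\infty^2+3\|h\|_\infty^4\le(c_0^2+4\|h\|_\infty^2)^2.$$

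Hence $\|S_\lambda\|_{L^2\to L^4}\le\max\{1,2b(\lambda)\}$. By Minkowski's inequality, these bounds multiply under tensor products. Take $\lambda_j=r^{-\eta\ell_j/2}$. Only finitely many of the bounds exceed one, so $\|f\|_4\le Cr^{\eta t/2}\|f\|_2$ on $\mathcal P_t$. Now use $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$. ∎

Set $X_0:=1$. For an integer $t\ge1$, let $X_t(y)$ be the block diagonal matrix with the rectangular blocks

$$y_j\,\boldsymbol L_k(y)\boldsymbol L_{k'}(y)^T,\qquad k+\ell_j+k'=t,\quad 0\le k\le t/2,\quad 0\le k'<t/2 .$$

Its entries lie in $\mathcal P_t$. Since $\int\boldsymbol L_k\boldsymbol L_k^T\,d\mu=I$, we have

$$\sup_y\|X_t(y)\|,\quad \Big\|\int X_tX_t^Td\mu\Big\|,\quad \Big\|\int X_t^TX_t\,d\mu\Big\|\ \le\ K_{t/2}. \tag{2.1}$$

For an integer $T$ and $f\in\mathcal P_T$, define

$$\|f\|_X:=\min\Big\{\sum_{t=0}^Tr^t\|M_t\|_*\ :\ f=\sum_{t=0}^T\operatorname{tr}(M_t^TX_t)\Big\}. \tag{2.2}$$

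A monomial with $\ell(\nu)=t\ge1$ can be split at the factor where the accumulated level first exceeds $t/2$. It is therefore a combination of entries of $X_t$, and (2.2) is a norm on $\mathcal P_T$.

**THEOREM 2.2.** *Let $s\ge1/4$, $0<\eta<1$ and $T=\lceil\gamma\log_rn\rceil$. Draw $y^{(1)},\dots,y^{(n)}$ independently from $\mu$. If $n$ is sufficiently large, then with probability at least $1-\exp(-n^{1-\eta})$,*

$$\|f\|_2\le Cn^\eta\left(n^{-\gamma}\|f\|_X+\|f\|_Y\right)\qquad\text{for all }f\in\mathcal P_T. \tag{2.3}$$

*Proof.* Put $\delta=\eta/(s+4)$ and $t_0=(1-\delta)s\log_rn$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_{t_0}$. Lemma 2.1 and $r^T\le rn^{2s}$ give

$$K_{t_0}\le Cn^{1-\delta/2},\qquad K_{t/2}\le Cn^\delta r^{t/(2s)}\le Cn^{1+\delta}\quad(t\le T).$$

With independent random signs $\sigma_i$, write $Z(F)=\frac1n\sum_i\sigma_iF(y^{(i)})$. Let $W_t=X_t-\Pi X_t$, with $\Pi$ applied entrywise. Since $W_t=0$ for $t\le t_0$, a representation as in (2.2) yields $f=\Pi f+\sum_{t>t_0}\operatorname{tr}(M_t^TW_t)$. Consequently,

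$$|Z(f)|\le\|f\|_2\,|Z(\boldsymbol L_{t_0})|+\|f\|_X\sum_{t_0<t\le T}r^{-t}\|Z(W_t)\|. \tag{2.4}$$

We have $\mathbb E|Z(\boldsymbol L_{t_0})|\le(K_{t_0}/n)^{1/2}\le Cn^{-\delta/4}$.

The two integral bounds in (2.1) also hold for $W_t$, because $I-\Pi$ is a contraction in $L^2$. For unit vectors $w,w'$,

$$|w^T(\Pi X_t)(y)w'|\le K_{t_0}^{1/2}\|w^TX_tw'\|_2\le(K_{t_0}K_{t/2})^{1/2}.$$

Hence $\|W_t(y)\|\le K_{t/2}+C(nK_{t/2})^{1/2}$.

We use the matrix Bernstein inequality [20, Thm. 6.1.1]. For independent centered $d_1\times d_2$ matrices with $\|S_i\|\le b$, it states that

$$\mathbb E\Big\|\sum_iS_i\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac b3\log(d_1+d_2),$$

where $v=\max\{\|\sum_i\mathbb ES_iS_i^T\|,\|\sum_i\mathbb ES_i^TS_i\|\}$. The size of $X_t$ is polynomial in $n$, so

$$\mathbb E\|Z(W_t)\|\le C\log n\left((K_{t/2}/n)^{1/2}+K_{t/2}/n\right)\le Cn^{2\delta-1/2}r^{t/(4s)}.$$

Because $s\ge1/4$, the expectation of the sum in (2.4) is at most

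$$Cn^{3\delta-1/2-(1-\delta)(s-1/4)}\le Cn^{-\gamma+(s+3)\delta}.$$

Thus the norm $N(f):=n^{-\delta/4}\|f\|_2+n^{-\gamma+(s+3)\delta}\|f\|_X$ satisfies $\mathbb E\sup_{N(f)\le1}|Z(f)|\le C$.

Let $\varphi(x)=\min\{|x|,n^{\delta/2}\}$. If $N(f)\le1$, then

$$\|f\|_1-\int\varphi(f)\,d\mu\le n^{-\delta/2}\|f\|_2^2\le1 .$$

By symmetrization and the contraction principle [7], the variable

$$\sup_{N(f)\le1}\Big(\int\varphi(f)\,d\mu-\frac1n\sum_i\varphi(f(y^{(i)}))\Big)$$

has expectation at most $C$. Changing one point changes it by at most $n^{\delta/2-1}$. By the bounded differences inequality [7], it is at most $C+1$ with probability at least $1-\exp(-2n^{1-\delta})$.

On this event, homogeneity gives $\|f\|_1\le\|f\|_Y+CN(f)$ for all $f\in\mathcal P_T$. Lemma 2.1 gives $\|f\|_2\le Cn^{\delta/8}\|f\|_1$. We combine the two and absorb the term $Cn^{-\delta/8}\|f\|_2$ on the left, which proves (2.3). ∎

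## 3. The parametric partial differential equation

Let $g,\hat q\in\mathbb V$ be the Riesz representers of $G$ and $q$. Define self-adjoint operators $B_j$ by $(v,B_jw)_{\mathbb V}=-\int\phi_j\nabla v\cdot\nabla w$, and extend them to the complexification of $\mathbb V$. Then

$$Q(y)=\Big(\hat q,\big(I-\textstyle\sum_jy_jB_j\big)^{-1}g\Big)_{\mathbb V}. \tag{3.1}$$

We sort the Neumann series by levels. With $R_0:=I$, put

$$A_l(z):=\sum_{j:\,\ell_j=l}z_jB_j,\qquad R_t(z):=\sum_{m\ge1}\ \sum_{l_1+\dots+l_m=t}A_{l_1}(z)\cdots A_{l_m}(z),$$

where all $l_i\ge1$. Further, let $Q_{[t]}:=(\hat q,R_tg)_{\mathbb V}\in\mathcal P_t$ and $Q^T:=\sum_{t\le T}Q_{[t]}$.

**LEMMA 3.1.** *Assume (1.2).*

*(i) If $0\le\delta<1$ and $|z_j|\le r^{\delta\ell_j}$ for all $j$, then*

$$\|A_l(z)\|\le r^{-(1-\delta)l},\qquad\|R_t(z)\|\le(1-\theta)^{-1}r^{-(1-\delta)t}.$$

*Moreover, $\sup_U|Q|\le(1-\theta)^{-1}$ and $\sup_U|Q-Q^T|\le Cr^{-T}$.*

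*(ii) For finite families $(w_\alpha)$ and $(u_\beta)$ in the complexified space,*

$$\sum_{j:\,\ell_j=l}\Big\|\big((w_\alpha,B_ju_\beta)_{\mathbb V}\big)_{\alpha,\beta}\Big\|_*\le r^{-l}\Big(\sum_\alpha\|w_\alpha\|_{\mathbb V}^2\Big)^{1/2}\Big(\sum_\beta\|u_\beta\|_{\mathbb V}^2\Big)^{1/2}.$$

*Proof.* By (1.2) and the Cauchy–Schwarz inequality, $\|\sum_jz'_jB_j\|\le\theta$ whenever $|z_j'|\le\rho_j$. This bounds $A_l$ and $Q$. It also shows that $\zeta\mapsto(I-\sum_l\zeta^lA_l(z))^{-1}$ is holomorphic and bounded by $(1-\theta)^{-1}$ for $|\zeta|<r^{1-\delta}$. Its Taylor coefficients are the $R_t(z)$, so Cauchy's estimate bounds them. The choice $\delta=0$, $\zeta=1$ gives the truncation bound.

For (ii), let $\mathsf W(x)$ and $\mathsf U(x)$ be the matrices with rows $\overline{\nabla w_\alpha(x)}$ and $\nabla u_\beta(x)$. The $j$-th matrix in (ii) equals $-\int\phi_j\mathsf W\mathsf U^T\,dx$. Its nuclear norm is at most $\int|\phi_j|\,\|\mathsf W\|_F\|\mathsf U\|_F\,dx$. Now use $\sum_{\ell_j=l}|\phi_j|\le r^{-l}a_0$ and the Cauchy–Schwarz inequality. ∎

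**PROPOSITION 3.2.** *Every $Q\in\mathcal Q$ satisfies $\|Q^T\|_X\le(1-\theta)^{-2}(T+1)^3$.*

*Proof.* We have $|Q_{[0]}|\le1$. For $t\ge1$, cut each product in $R_t$ at the factor where the accumulated level first exceeds $t/2$. Since $R_k(y)$ is self-adjoint for real $y$,

$$Q_{[t]}(y)=\sum_{k\le t/2}\ \sum_{k'<t/2}\ \sum_{j:\,\ell_j=t-k-k'}y_j\,\big(R_k(y)\hat q,\ B_jR_{k'}(y)g\big)_{\mathbb V}.$$

Expand $R_k\hat q=\sum_{\alpha\in\Lambda_k}w_\alpha L_\alpha$ and $R_{k'}g=\sum_{\beta\in\Lambda_{k'}}u_\beta L_\beta$. Then $Q_{[t]}=\operatorname{tr}(M_t^TX_t)$, where $M_t$ has the blocks $((w_\alpha,B_ju_\beta)_{\mathbb V})_{\alpha,\beta}$.

By Parseval's identity and both parts of Lemma 3.1, the blocks belonging to one pair $(k,k')$ have total nuclear norm at most $(1-\theta)^{-2}r^{-t}$. There are at most $(t+1)^2$ pairs. ∎

## 4. Low-rank structure

One cut is enough for $s\ge1/4$. To reach all $s>0$, we cut the products in $R_t$ several times. The resulting factors share variables, and the next lemma removes this dependence.

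**LEMMA 4.1.** *For every $P_0\in\mathbb N$ there is a $\kappa>1$ with the following property. Let $F_1,\dots,F_P$, $P\le P_0$, be polynomials in finitely many variables whose coefficients are bounded operators on a complex Hilbert space. Then there are operator-valued functions $F_i^\omega$ on $U$, depending on a random element $\omega$, such that:*

*(a) $F_1(y)\cdots F_P(y)=\mathbb E_\omega[F_1^\omega(y)\cdots F_P^\omega(y)]$ for all $y\in U$.*

*(b) For fixed $\omega$, the functions $F_i^\omega$ depend on pairwise disjoint sets of variables.*

*(c) $F_i^\omega$ arises from $F_i$ by replacing each power $z_j^a$, $a\ge1$, by a function of $y_j$ alone that is bounded by $\kappa^a$. Moreover, $\|F_i^\omega(y)\|\le\sup_{|z_j|\le\kappa}\|F_i(z)\|$.*

*Proof.* Choose $\kappa$ with $2P_0((1-1/\kappa)^{-P_0}-1)\le1$. Let $E_i$ be the set of nonzero $a\in\mathbb N_0^P$ whose first nonzero entry is $a_i$. For $x\in[-1,1]$ and $\zeta$ in the torus $\mathbb T^P$, put

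$$p_i(x,\zeta):=1+2P\operatorname{Re}\sum_{a\in E_i}(x/\kappa)^{|a|}\bar\zeta^{\,a}.$$

Then $p_i\ge0$, and the integral of $p_i$ over the single variable $\zeta_i$ equals one. Orthogonality of characters gives

$$\frac1P\sum_{i=1}^P\int_{\mathbb T^P}(\kappa\zeta)^a\,p_i(x,\zeta)\,d\zeta=x^{|a|}\qquad\text{for all }a\in\mathbb N_0^P. \tag{4.1}$$

For each variable $j$, independently, draw a uniform label $\pi_j\in\{1,\dots,P\}$ and uniform points $\zeta_{j,i}\in\mathbb T$ for $i\ne\pi_j$. These data form $\omega$, whose law does not depend on $y$. Given $\omega$, draw the missing coordinate $\zeta_{j,\pi_j}$ with the density $p_{\pi_j}(y_j,\cdot)$, independently for different $j$. Set

$$z_j^{(i)}:=\kappa\zeta_{j,i},\qquad F_i^\omega(y):=\mathbb E[F_i(z^{(i)})\mid\omega].$$

By (4.1), applied to each monomial, $\mathbb E[F_1(z^{(1)})\cdots F_P(z^{(P)})]=F_1(y)\cdots F_P(y)$. Given $\omega$, all coordinates $z_j^{(i)}$ are independent. The conditional law of $z^{(i)}_j$ depends on $y$ only through $y_j$, and only if $\pi_j=i$. This proves (a), (b) and (c). ∎

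The $i$-th *unfolding* of a tensor is the matrix whose rows are indexed by the first $i$ indices and whose columns are indexed by the others.

**LEMMA 4.2.** *Fix a format of real tensors of order $P\ge2$ with mode sizes at most $M$. The tensors whose $P-1$ unfoldings all have nuclear norm at most $B$ can be covered by*

$$\exp\big(C_PM(1+B/\Delta)^4\log(2+B/\Delta)\big)$$

*Frobenius balls of radius $\Delta$.*

*Proof.* We may assume $B=1$ and $\Delta<1$. Each unfolding is within Frobenius distance $\varrho^{-1/2}$ of a matrix of rank $\varrho$. By [17, Thm. 2.2], there is a tensor train with ranks at most $\varrho$ whose squared error is at most the sum of these $P-1$ squared distances. For $\varrho=\lceil4P/\Delta^2\rceil$, the error is at most $\Delta/2$.

After orthogonalization, the first $P-1$ cores, viewed as matrices of size at most $M\varrho\times\varrho$, have spectral norm at most one. The last core has Frobenius norm at most two. The Frobenius norm of a train is at most the product of these norms. Hence replacing each core by a point of a $\Delta/(4P)$-net of its ball changes the train by at most $\Delta/2$. Each net needs at most $(1+16P/\Delta)^{M\varrho^2}$ points. ∎

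Let $\mathcal N(\mathcal F,\Delta)$ be the covering number of a set $\mathcal F$ in $L^2(U,\mu)$.

**THEOREM 4.3.** *For all $s,\eta>0$ and $0<\Delta<1$, we have $\log\mathcal N(\mathcal Q,\Delta)\le C\Delta^{-1/\gamma-\eta}$.*

*Proof.* Fix $0<\delta<1/2$. We write $A\lessapprox B$ if $A\le C\Delta^{-c\delta}B$, where $c$ depends only on $s$. In particular, every fixed power of $\log(2/\Delta)$ is $\lessapprox1$. It suffices to prove $\log\mathcal N(\mathcal Q,C\Delta)\lessapprox\Delta^{-1/\gamma}$.

Put $P_0=\lceil2/\delta\rceil+1$ and take $\kappa$ from Lemma 4.1. Choose $J$ such that

$$\max\{\kappa,P_0\}\le r^{\delta\ell_j}\qquad\text{for all }j>J. \tag{4.2}$$

*Step 1: Freezing the first $J$ variables.* As a function of $y'=(y_1,\dots,y_J)$, $Q$ is holomorphic and bounded by $(1-\theta)^{-1}$ on the polydisc of radius $r>1$, uniformly in the other variables. Tensor Chebyshev interpolation in $y'$ with $O(\log(2/\Delta))$ nodes per direction therefore has uniform error at most $\Delta$. The Lagrange polynomials are bounded by $2^J$.

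At a node $y'$, put $b=a_0+\sum_{j\le J}y_j\phi_j$. Then $b\ge(1-\theta)a_0$ and $\sum_{j>J}\rho_j|\phi_j|\le\theta b$. So $(1-\theta)Q(y',\cdot)$ belongs to the subclass $\mathcal Q_J$ defined by $\phi_1=\dots=\phi_J=0$. The number of nodes is $\lessapprox1$. Hence it is enough to prove the bound for $\mathcal Q_J$.

From now on, all multi-indices are supported in $\{j>J\}$. Let $T=\lceil\log_r(1/\Delta)\rceil$, and let $\bar m$ be the largest total degree of such an index in $\Lambda_T$. By (4.2),

$$2^{\bar m}\le P_0^{\bar m}\le r^{\delta T}\lessapprox1 .$$

*Step 2: Cutting.* By Lemma 3.1, we may replace $Q$ by $Q^T$. Put $h=\delta T$. Read each product in $R_t$ from the left. Whenever the accumulated level first exceeds $h$, single out the current factor and restart the count after it. This gives

$$R_t=\sum R_{k_0}A_{l_1}R_{k_1}\cdots A_{l_p}R_{k_p}.$$

The sum runs over all $p\ge0$ and all tuples of total level $t$ with $k_{i-1}\le h<k_{i-1}+l_i$ for $1\le i\le p$ and $k_p\le h$. For $t\le T$ we have $P:=2p+1\le P_0$, so the number of tuples is $\lessapprox1$.

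Fix a tuple and call its factors $F_1,\dots,F_P$. It suffices to cover the functions

$$f=(\hat q,F_1\cdots F_Pg)_{\mathbb V}\in\mathcal P_t,$$

as the problem varies, with radius $\Delta'$ equal to $\Delta$ divided by the number of tuples. These functions are uniformly bounded. A volume argument and Lemma 2.1 give

$$\log\mathcal N\lessapprox r^{t/s}. \tag{4.3}$$

If $p=0$, then $t\le h$ and (4.3) is $\lessapprox1$. So let $p\ge1$.

*Step 3: A tensor for $f$.* Apply Lemma 4.1, and let $\hat F_i^\omega(\alpha)$ be the Legendre coefficients of $F_i^\omega$. By (c), the indices $\alpha\in\Lambda_t$ with $\hat F_i^\omega(\alpha)\ne0$ lie in the following sets $\mathcal A_i$.

- For odd $i$, let $\mathcal A_i=\{\alpha\in\Lambda_t:\sum_{j\in\operatorname{supp}\alpha}\ell_j\le h\}$. Then $\#\mathcal A_i\le2^{\bar m}\#\Lambda_h\lessapprox1$.
- For even $i$, with $F_i=A_l$, let $\mathcal A_i$ consist of $0$ and the indices $ae_j\in\Lambda_t$ with $\ell_j=l$. Then $\#\mathcal A_i\le C\Delta^{-2/s}$.

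On $\mathcal A_1\times\dots\times\mathcal A_P$, define

$$c^\omega(\alpha_1,\dots,\alpha_P):=\big(\hat q,\hat F_1^\omega(\alpha_1)\cdots\hat F_P^\omega(\alpha_P)g\big)_{\mathbb V},\qquad c:=\operatorname{Re}\mathbb E_\omega c^\omega .$$

Since $f$ is real and lies in $\mathcal P_t$, properties (a) and (b) give $f=\Phi c$, where

$$\Phi c:=\sum_{\nu\in\Lambda_t}L_\nu\sum_{\substack{\alpha_1+\dots+\alpha_P=\nu\\ \text{disjoint supports}}}c(\alpha_1,\dots,\alpha_P).$$

The linear map $\Phi$ does not depend on the problem. Each inner sum has at most $P^{\bar m}$ terms, and each entry of $c$ occurs at most once. Hence $\|\Phi c\|_2\le P^{\bar m/2}\|c\|_F\lessapprox\|c\|_F$.

*Step 4: Nuclear norms.* Fix $\omega$ and an even $i$, with $F_i=A_l$. For $\alpha_i\in\mathcal A_i$, let $W_{\alpha_i}$ be the slice of $c^\omega$ with rows $(\alpha_1,\dots,\alpha_{i-1})$ and columns $(\alpha_{i+1},\dots,\alpha_P)$. Its entries have the form $(w,\hat F_i^\omega(\alpha_i)u)_{\mathbb V}$.

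By (b), the nonzero vectors $w$ are Legendre coefficients of $(F_1^\omega\cdots F_{i-1}^\omega)^*\hat q$ at distinct indices. The same holds for the vectors $u$ and $F_{i+1}^\omega\cdots F_P^\omega g$. Parseval's identity, (c), (4.2) and Lemma 3.1(i) give

$$\Big(\sum\|w\|_{\mathbb V}^2\Big)^{1/2}\Big(\sum\|u\|_{\mathbb V}^2\Big)^{1/2}\le Cr^{-(1-\delta)(t-l)}.$$

Furthermore, $F_i^\omega=\sum_{\ell_j=l}\chi_j(y_j)B_j$ with $|\chi_j|\le\kappa$. Each $B_j$ thus occurs in at most $T+1$ of the coefficients $\hat F_i^\omega(\alpha_i)$, each time with a factor of modulus at most $\kappa$. Lemma 3.1(ii) yields

$$\sum_{\alpha_i\in\mathcal A_i}\|W_{\alpha_i}\|_*\le C(T+1)r^{-(1-\delta)t}\lessapprox r^{-t}. \tag{4.4}$$

This bound is preserved under expectations and real parts, so it also holds for $c$.

*Step 5: Counting.* Enumerate each $\mathcal A_i$ with even $i$, and write its index with $\lceil1/\delta\rceil$ digits in a base $\lessapprox1$. Regard the digits as separate modes, padding with zeros. Then $c$ becomes a tensor of bounded order whose mode sizes are all $\lessapprox1$.

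Every unfolding cuts through, or directly next to, the digits of some $\alpha_i$ with $i$ even. It is therefore the sum of the slices $W_{\alpha_i}$, each placed in a submatrix. By (4.4), its nuclear norm is $\lessapprox r^{-t}$. Lemma 4.2 and Step 3 now give

$$\log\mathcal N\lessapprox(r^{-t}/\Delta)^4 . \tag{4.5}$$

The geometric mean of (4.3) and (4.5), with weights $4s/(4s+1)$ and $1/(4s+1)$, is $\Delta^{-4/(4s+1)}=\Delta^{-1/\gamma}$. Summing over the tuples completes the proof. ∎

## 5. Regularized learning

In this section, the points are drawn independently from $\mu$. We only require $\frac1n\sum_i|Q_i-Q(y^{(i)})|\le\epsilon$, and the data errors may depend on the points in any way.

**THEOREM 5.1.** *Let $s,\eta>0$. For every $n$ there is an estimator $\tilde Q$, independent of $\epsilon$, such that*

$$\mathbb E\|Q-\tilde Q\|_2\le Cn^\eta(n^{-\gamma}+\epsilon)\qquad\text{for every }Q\in\mathcal Q.$$

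*Proof.* Fix $0<\delta<1$. Put $\Delta=n^{-(1-\delta)\gamma}$ and $T=\lceil\log_r(1/\Delta)\rceil$. Project a minimal $\Delta$-net of $\mathcal Q$ onto $\mathcal P_T$. By Theorem 4.3 and Lemma 3.1, we obtain a uniformly $L^2$-bounded set $\mathcal F\subset\mathcal P_T$ with $\log\#\mathcal F\le Cn^{1-\delta/2}$. Each $Q\in\mathcal Q$ has some $f_0\in\mathcal F$ with $\|Q-f_0\|_2\le C\Delta$. Let $\tilde Q$ minimize $\sum_i|Q_i-f(y^{(i)})|$ over $\mathcal F$.

By Lemma 2.1, $\|f\|_2\le H\|f\|_1$ on $\mathcal P_T$, with $H=Cn^{\delta/8}$. For independent copies of a nonnegative variable $\xi$, the sample mean falls below $\frac12\mathbb E\xi$ with probability at most $\exp(-n(\mathbb E\xi)^2/(8\mathbb E\xi^2))$; see [7, Ch. 2]. A union bound gives

$$\|f-f'\|_2\le2H\|f-f'\|_Y\qquad\text{for all }f,f'\in\mathcal F,$$

except on an event of probability at most $\exp(Cn^{1-\delta/2}-cn^{1-\delta/4})$.

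Minimality implies $\|\tilde Q-f_0\|_Y\le2\epsilon+2\|Q-f_0\|_Y$. Also, $\mathbb E\|Q-f_0\|_Y\le C\Delta$. On the exceptional event, the error is bounded by a constant. Therefore $\mathbb E\|Q-\tilde Q\|_2\le CH(\Delta+\epsilon)$, and a small $\delta$ gives the claim. ∎

This estimator searches a large finite set. For $s\ge1/4$, it can be replaced by a variational method in which the norm (2.2) takes the place of the kernel norm of [11]. With $T=\lceil\gamma\log_rn\rceil$, let

$$\tilde Q\in\arg\min_{f\in\mathcal P_T}\mathcal J(f),\qquad\mathcal J(f):=\frac1n\sum_{i=1}^n|Q_i-f(y^{(i)})|+n^{-\gamma}\|f\|_X. \tag{5.1}$$

In terms of the matrices $M_t$, this is a semidefinite program of size polynomial in $n$. It requires no knowledge of $\theta$, $\eta$ or $\epsilon$.

**THEOREM 5.2.** *Let $s\ge1/4$ and $0<\eta<1$, and let $n$ be sufficiently large. With probability at least $1-\exp(-n^{1-\eta})$, the following holds simultaneously for all $Q\in\mathcal Q$, all $\epsilon\ge0$ and all data of accuracy $\epsilon$. Every solution of (5.1) satisfies*

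$$\|Q-\tilde Q\|_2\le Cn^\eta(n^{-\gamma}+\epsilon).$$

*Proof.* Lemma 3.1 and Proposition 3.2 give $\mathcal J(Q^T)\le\epsilon+C(T+1)^3n^{-\gamma}$. For $f=\tilde Q-Q^T$,

$$\|f\|_Y+n^{-\gamma}\|f\|_X\le\mathcal J(\tilde Q)+\mathcal J(Q^T)\le2\mathcal J(Q^T).$$

Apply Theorem 2.2 with $\eta/2$, and add the truncation error $\|Q-Q^T\|_2\le Cn^{-\gamma}$. ∎

Since $\|q\|_{\mathbb V^\star}\le1$, solving (1.1) with energy error $n^{-\gamma}$ at each point suffices for the full rate.

## 6. Lower bounds

We call a matrix function an *admissible pencil* if it has the form

$$\mathsf A(y)=\sum_ec_e(y)\,v_ev_e^T,\qquad c_e(y)=1+\sum_j\psi_{ej}y_j .$$

Here all sums are finite, $v_e\in\mathbb R^N\setminus\{0\}$, $\mathsf A(0)=I$, and $\sum_j\rho_j|\psi_{ej}|\le\theta$ for each $e$. Direct sums of admissible pencils are admissible. The following proposition, proved in the appendix, shows that scalar diffusion equations can imitate all of them.

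**PROPOSITION 6.1.** *Let $d\ge3$, let $\mathsf A$ be an admissible pencil of size $N$, and let $\delta>0$. There are coefficients satisfying (1.2) and a linear map $g\mapsto G_g$ from $\mathbb R^N$ to $L^\infty(\mathcal D)$ with $\|G_g\|_{\mathbb V^\star}\le(1+\delta)|g|$ and the following property. The quantity of interest with right-hand side $G_g$ and functional $G_{g'}$ differs from $g'^T\mathsf A(\cdot)^{-1}g$ by at most $\delta|g||g'|$ in $L^2(U,\mu)$.*

We also need a standard random sign construction of Kahane–Salem–Zygmund type [13].

**LEMMA 6.2.** *For $k\ge2$ there is a $C_k$ with the following property. Let $\Sigma_k$ be the set of $k$-linear forms $S$ on $\mathbb R^m$ with coefficients $\pm1$ that satisfy $|S(x^1,\dots,x^k)|\le C_k\sqrt m\,|x^1|\cdots|x^k|$. Then $\Sigma_k$ contains at least half of all sign patterns. It has a subset of at least $\frac12\exp(m^k/8)$ forms, any two of which differ in at least $m^k/4$ coefficients.*

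*Proof.* The norm of $S$ is at most twice its maximum over $k$-tuples from a $1/(2k)$-net of the unit sphere. Such a net needs at most $(1+4k)^m$ points. Hoeffding's inequality and a union bound give the first claim. By Hoeffding's inequality again, a Hamming ball of radius $m^k/4$ has measure at most $\exp(-m^k/8)$. Greedy selection gives the second claim. ∎

Split the first $km$ variables into $k$ groups of size $m$. For $\boldsymbol i\in\{1,\dots,m\}^k$, let $L_{\boldsymbol i}$ be the normalized product of variable $i_1$ of the first group, variable $i_2$ of the second, and so on. These are $m^k$ Legendre polynomials. Let $\Pi_k$ be the orthogonal projection onto their span.

**LEMMA 6.3.** *Let $k\ge2$, and let $m$ be sufficiently large. There is a number $b\asymp m^{-ks-(k+1)/2}$ with the following property. For each matrix $S\in\Sigma_2$ there is a function $f_S=g'^T\mathsf A(\cdot)^{-1}g$, with an admissible pencil $\mathsf A$ and $|g|^2,|g'|^2\le1/2$, such that*

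$$\Big\|\Pi_kf_S-b\sum_{\boldsymbol i}S_{i_1i_2}\cdots S_{i_{k-1}i_k}L_{\boldsymbol i}\Big\|_2\le\tfrac18\,b\,m^{k/2}. \tag{6.1}$$

*Proof.* Let $\Gamma$ be the symmetric block tridiagonal matrix of size $km$ with diagonal blocks $\frac12I$ and superdiagonal blocks $S/(8C_2\sqrt m)$. Its spectrum lies in $[\frac14,\frac34]$. Let $h\in\mathbb R^{km}$ have the entries $1/(4\sqrt m)$ in the first and last groups, and zeros elsewhere. Then $g_0=\Gamma^{-1/2}h$ satisfies $|g_0|^2\le1/2$.

Put $\beta=\min\{\theta,\frac12\}/\max_{j\le km}\rho_j\asymp m^{-s}$ and $\mathsf Y=\operatorname{diag}(y_1,\dots,y_{km})$. Let $v_j$ be the columns of $\Gamma^{1/2}$. For $0\le x\le1$, the pencil

$$\mathsf A_x(y)=I+x\beta\,\Gamma^{1/2}\mathsf Y\Gamma^{1/2}=\sum_j(1+x\beta y_j)v_jv_j^T+(I-\Gamma)$$

is admissible, because $I-\Gamma$ is a sum of positive rank-one matrices. Its Neumann series gives

$$g_0^T\mathsf A_x^{-1}g_0=|g_0|^2+\sum_{i\ge1}(-x\beta)^iH_i,\qquad H_i:=h^T\mathsf Y(\Gamma\mathsf Y)^{i-1}h,\qquad|H_i|\le\tfrac18 .$$

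Fix an integer $M\ge k$ with $s(M+1-k)>1/2$. Choose distinct nodes $x_0,\dots,x_M\in[0,1]$ and weights $\lambda_l$ such that

$$\sum_l\lambda_lx_l^i=(-1)^k\delta_{ik}\qquad(0\le i\le M).$$

Put $\bar\lambda=\sum_l|\lambda_l|$ and

$$f_S:=\bar\lambda^{-1}\sum_l\lambda_l\,g_0^T\mathsf A_{x_l}^{-1}g_0=\bar\lambda^{-1}\beta^kH_k+O(\beta^{M+1}).$$

This function has the required form. Indeed, take the direct sum of the $\mathsf A_{x_l}$, let $g$ have the blocks $(|\lambda_l|/\bar\lambda)^{1/2}g_0$, and let $g'$ have the same blocks multiplied by $\operatorname{sgn}\lambda_l$.

The polynomial $H_k$ is homogeneous of degree $k$. So $\Pi_k$ keeps exactly its monomials with one variable from each group. Since $\Gamma$ is block tridiagonal, such a monomial arises only by passing through the groups in increasing or in decreasing order. Its coefficient is

$$2(16m)^{-1}(8C_2\sqrt m)^{1-k}\,S_{i_1i_2}\cdots S_{i_{k-1}i_k}.$$

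This determines $b\asymp\beta^km^{-(k+1)/2}$. By the choice of $M$, the remainder is $O(\beta^{M+1})=o(bm^{k/2})$. ∎

**THEOREM 6.4.** *Let $d\ge3$ and $s>0$.*

*(i) For all $n\ge1$ and $0<\epsilon\le1$, we have $e(n,\epsilon)\ge c((n\log(2/\epsilon))^{-\gamma}+\epsilon)$.*

*(ii) Every deterministic method that uses $n$ exact, adaptively chosen values has worst-case error at least $cn^{-\gamma}$ on $\mathcal Q$.*

*Proof.* We use Lemma 6.3 with $k=2$, so that $bm\asymp(m^2)^{-\gamma}$.

(i) On the separated subset of $\Sigma_2$, (6.1) gives $\|f_S-f_{S'}\|_2\ge\frac34bm$. By Proposition 6.1, $\mathcal Q$ contains at least $\frac12\exp(m^2/8)$ functions at mutual distance at least $bm/2$.

Answer every query by rounding to the nearest multiple of $\epsilon$. For each value of its random seed, a method then has at most $(2/((1-\theta)\epsilon)+3)^n$ possible outputs. Each output is at distance less than $bm/4$ from at most one of our functions. Choose $m$ with $m^2\asymp n\log(2/\epsilon)$ so large that there are at least twice as many functions as outputs. The error, averaged over the functions and the seed, is then at least $bm/8$.

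Finally, the constants $\pm\epsilon$ belong to $\mathcal Q$ and are both consistent with zero data. Hence $e(n,\epsilon)\ge\epsilon$.

(ii) Let $y^{(1)},\dots,y^{(n)}$ be the points queried when all answers are zero. Since $\mathcal Q=-\mathcal Q$, it suffices to find a $Q\in\mathcal Q$ that vanishes at these points and has $\|Q\|_2\ge cn^{-\gamma}$.

Choose a sufficiently large $m$ with $8n\le m^2\le Cn$. The set $\Sigma_2$ contains at least half of all sign matrices. By the Sauer–Shelah lemma, there is a set $I$ of $\lfloor m^2/2\rfloor$ positions such that every $\sigma\in\{\pm1\}^I$ extends to some $S_\sigma\in\Sigma_2$. For $x\in[-1,1]^I$, put

$$p_\sigma(x)=\prod_{\iota\in I}\frac{1+\sigma_\iota x_\iota}2,\qquad\lambda_\sigma(x)=\frac{p_\sigma(x)-p_\sigma(-x)}2 .$$

These weights are continuous and odd. They satisfy $\sum_\sigma|\lambda_\sigma|\le1$ and $\sum_\sigma\lambda_\sigma(x)\sigma=x$.

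Apply Proposition 6.1 once, to the direct sum of the pencils of all $f_{S_\sigma}$. Use the vectors with blocks $|\lambda_\sigma(x)|^{1/2}g_\sigma$ and $\operatorname{sgn}(\lambda_\sigma(x))|\lambda_\sigma(x)|^{1/2}g'_\sigma$. For small $\delta$, we obtain functions $Q_x\in\mathcal Q$ within $bm/8$ of $\sum_\sigma\lambda_\sigma(x)f_{S_\sigma}$. Their point values are continuous and odd in $x$.

The $n$-skeleton of the cube $[-1,1]^I$ is $(n-1)$-connected, and $x\mapsto-x$ acts freely on it. Hence there is an odd continuous map from the $n$-sphere into this skeleton [15, Sec. 5.3]. By the Borsuk–Ulam theorem, the skeleton contains an $x$ with $Q_x(y^{(i)})=0$ for all $i$. At least $\#I-n\ge m^2/4$ coordinates of $x$ equal $\pm1$. By (6.1),

$$\|Q_x\|_2\ge bm/2-bm/8-bm/8\ge cn^{-\gamma}. \qquad ∎$$

We finally show that the exponent $s$ is a barrier for the earlier approaches.

**THEOREM 6.5.** *Let $s,\eta>0$ and $n\ge1$.*

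*(i) For every $d$ and every $n$-dimensional space $W\subset L^2(U,\mu)$, some $Q\in\mathcal Q$ has distance at least $cn^{-s}$ from $W$.*

*(ii) For $d\ge3$, some $Q\in\mathcal Q$ has distance at least $cn^{-s-\eta}$ from every linear combination of $n$ Legendre polynomials.*

*(iii) Replace $\mathcal Q$ by the set of real polynomials that are bounded by one on the polydisc $\{|z_j|\le\rho_j\}$. Then the minimal error is at least $c(n\log(2/\epsilon))^{-s-\eta}$ for $0<\epsilon\le1$.*

*Proof.* (i) Let $\beta=\theta/\max_{j\le2n}\rho_j$. Spatially constant coefficients show that $(1+\beta y_j)^{-1}\in\mathcal Q$ for $j\le2n$. The projections of these functions onto $\operatorname{span}\{y_1,\dots,y_{2n}\}$ are orthogonal and have a common norm of at least $\beta/\sqrt3$. Their mean squared distance from any space of dimension at most $n$ is at least $\beta^2/6$.

(ii) Fix $k\ge2$ with $1/(2k)\le\eta$, and take a sufficiently large $m$ with $2n\le m^k\le Cn$. An $n$-term expansion misses at least half of the $L_{\boldsymbol i}$. By (6.1), its distance from $f_S$ is at least $bm^{k/2}/2\asymp n^{-s-1/(2k)}$. Proposition 6.1 transfers this bound to an element of $\mathcal Q$.

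(iii) With the same $k$, evaluate the forms in $\Sigma_k$ on the $k$ groups of variables. On the polydisc they are bounded by $Cm^{ks+(k+1)/2}$. After division by this number, Lemma 6.2 provides $\frac12\exp(m^k/8)$ polynomials in the class, at mutual distance at least $cm^{-ks-1/2}$. Now repeat the rounding argument of Theorem 6.4(i) with $m^k\asymp n\log(2/\epsilon)$. ∎

By the representer theorem, part (i) applies to the method of [11] with any kernel and point set chosen from the a priori information.

## 7. Concluding remarks and open directions

Under the admissibility condition (1.2), quantities of interest can be learned with the exponent $s+1/4$. For $d\ge3$, this exponent is optimal on the full class. The gain over kernel and sparse polynomial methods comes from the equation itself, through the nuclear norm estimate of Lemma 3.1(ii).

Several questions remain open. We have not determined the exponent for $d\le2$ or under a fixed bound on the contrast. For $s<1/4$, our guarantee holds in expectation for each problem and uses an exhaustive search, so an efficient or deterministic method would be of interest. The lower bound for randomized methods uses $\epsilon>0$. Finally, we do not know whether the factor $n^\eta$ can be reduced to a power of $\log n$.

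## Appendix

We prove Proposition 6.1. The approximation of networks by three-dimensional high-contrast media in Step 2 is a known device; compare [8]. Step 1 turns the pencil into a network while preserving its dependence on all parameters.

Let $F(y)=g^T\mathsf A(y)^{-1}g$. By polarization, it suffices to treat finitely many vectors $g$ with $g'=g$. For these we approximate $F$ both in $L^2(U,\mu)$ and at $y=0$, where the quantity of interest equals $\|G_g\|_{\mathbb V^\star}^2$. We use three successive limits, none of which depends on $g$.

Every function below has the form $\sup_f[2G(f)-\mathcal E_y(f)]$ with $\mathcal E_y\ge(1-\theta)\mathcal E_0$. It is therefore bounded by $(1-\theta)^{-1}$ times its value at $y=0$. By dominated convergence, pointwise convergence on $U$ is sufficient.

*Step 1: From the pencil to a network.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$, and let $\mathsf s_e$ be the reflection in the hyperplane $v_e^\perp$. On the Gaussian $L^2$ space, define

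$$\mathcal E_y(f)=\frac14\sum_ec_e(y)|v_e|^2\,\mathbb E\big(f(\xi)-f(\mathsf s_e\xi)\big)^2,\qquad G(f)=\mathbb E[(g\cdot\xi)f(\xi)].$$

Composition with $\mathsf s_e$ is an orthogonal map that preserves the linear functions, and hence also their orthogonal complement. For the corresponding decomposition $f=w\cdot\xi+f^\perp$, we obtain

$$G(f)=g\cdot w,\qquad\mathcal E_y(f)=w^T\mathsf A(y)w+\mathcal E_y(f^\perp).$$

Thus $\sup_f[2G(f)-\mathcal E_y(f)]=F(y)$.

Restrict $f$ to step functions on refining finite partitions, chosen so that these functions are dense. The functional is continuous in $f$, so the restricted suprema increase to $F(y)$. For a fixed partition, regard the cells $\mathsf C_\alpha$ as nodes. The restricted supremum is

$$F_1(y)=\sup_{(f_\alpha)}\Big[2\sum_\alpha g_\alpha f_\alpha-\sum_\omega\kappa_\omega\,c_{e(\omega)}(y)\,(f_{\alpha(\omega)}-f_{\alpha'(\omega)})^2\Big].$$

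Here $\omega$ runs over finitely many edges joining distinct nodes $\alpha(\omega)$ and $\alpha'(\omega)$. The weights $\kappa_\omega>0$ do not depend on $g$, and $g_\alpha=\mathbb E[(g\cdot\xi)1_{\mathsf C_\alpha}(\xi)]$ is linear in $g$.

*Step 2: From the network to a medium.* Choose disjoint closed balls $\mathsf B_\alpha\subset\mathcal D$. Since $d\ge3$, we can also choose connected open Lipschitz tubes $\Omega_\omega$ with disjoint closures in $\mathcal D$. Each tube meets the interiors of its two end balls, and its closure meets no other ball. Let

$$\operatorname{cap}_\omega:=\inf\Big\{\int_{\Omega_\omega}|\nabla v|^2:\ v\in H^1(\mathcal D),\ v=1\text{ on }\mathsf B_{\alpha(\omega)},\ v=0\text{ on }\mathsf B_{\alpha'(\omega)}\Big\}.$$

This number is finite, and it is positive by the Poincaré inequality on $\Omega_\omega$.

Let $\mathbb V_0\subset\mathbb V$ consist of the functions that are constant on each ball. If the values $f_\alpha$ on the balls are prescribed, then

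$$\inf_{v\in\mathbb V_0}\int_{\Omega_\omega}|\nabla v|^2=\operatorname{cap}_\omega\,(f_{\alpha(\omega)}-f_{\alpha'(\omega)})^2. \tag{A.1}$$

These infima can be approached simultaneously for all edges. To see this, take any $v_0\in\mathbb V_0$ with the prescribed values and almost optimal functions $v_\omega$. Use $v_0+\sum_\omega\chi_\omega(v_\omega-v_0)$, where the cutoffs $\chi_\omega$ equal one on $\Omega_\omega$ and have disjoint compact supports in $\mathcal D$ that avoid the other balls.

For $\tau,\tau'>0$, define the coefficients as follows.

- On the balls, $a_0=1/\tau$ and $\phi_j=0$.
- On the part of $\Omega_\omega$ outside the balls, $a_0=\kappa_\omega/\operatorname{cap}_\omega$ and $\phi_j=\psi_{e(\omega)j}\,a_0$.
- Elsewhere, $a_0=\tau'$ and $\phi_j=0$.

Then (1.2) holds. With $G_g=\sum_\alpha g_\alpha1_{\mathsf B_\alpha}/|\mathsf B_\alpha|$, the quantity of interest is

$$G_g(u(y))=\sup_{v\in\mathbb V}\Big[2G_g(v)-\int a(y)|\nabla v|^2\Big]. \tag{A.2}$$

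First let $\tau\downarrow0$ with $\tau'$ fixed. The maximizers stay bounded in $H_0^1(\mathcal D)$, and their gradients on the balls tend to zero in $L^2$. Their weak limit points therefore lie in $\mathbb V_0$. By weak lower semicontinuity, (A.2) decreases to the supremum of the same functional over $\mathbb V_0$.

Now let $\tau'\downarrow0$. Interchanging two suprema shows that this value increases to

$$\sup_{v\in\mathbb V_0}\Big[2G_g(v)-\sum_\omega\frac{\kappa_\omega\,c_{e(\omega)}(y)}{\operatorname{cap}_\omega}\int_{\Omega_\omega}|\nabla v|^2\Big].$$

By (A.1), this equals $F_1(y)$. ∎
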